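\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}

\title{Goal-oriented model order reduction without inf-sup conditions: a Hankel singular value bound for affine parameter-dependent equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a vector-valued linear functional of the solution of a parameter-dependent linear equation in real Hilbert spaces. We first introduce a saddle point projection whose error is at most the norm of the operator times the best approximation errors of the primal and dual solutions. This holds for arbitrary reduced spaces as soon as the two solutions exist, with no continuous or discrete inf-sup condition. We then optimize this bound over all Hilbert norms, assuming that the operator has $m$ affine terms and that the operator and the two solutions are uniformly bounded. Let $\tau_n$ be the supremum of the sums of the singular values beyond the $n$-th, taken over the weighted Hankel matrices which pair primal and dual snapshots through the operator and its signed averages. For every $\tau>\tau_n$, there exists a reduced system of size at most $14n$ whose error is uniformly bounded by $440\,m^3\tau$. Conversely, no choice of norms gives a product of Kolmogorov $n$-widths below $\tau_{2n}$. A regularized greedy algorithm, driven by the true error, inherits the algebraic or stretched exponential order of decay of $\tau_n$. For a transport problem with $d$ parameters, whose primal and dual widths in the natural norms are at least of order $n^{-1/2}$, it reaches the precision $\varepsilon$ with $O(|\log\varepsilon|^{d+1})$ snapshots.
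\end{abstract}

\section{Introduction}

We consider a family of linear equations and an associated variable of interest,
\begin{equation}\label{eq:primal}
A(\xi)u(\xi)=b(\xi),\qquad s(\xi)=L(\xi)u(\xi),
\end{equation}
indexed by a parameter $\xi\in\Xi$. The variable $s(\xi)$ belongs to a Hilbert space of finite or infinite dimension, and it has to be evaluated for many values of $\xi$. Goal-oriented model order reduction replaces \eqref{eq:primal} by a small system designed to reproduce $s(\xi)$, and not necessarily $u(\xi)$. The basic question is how small this system can be.

Reduced basis methods answer this question by means of the dual equation
\begin{equation}\label{eq:dual}
A(\xi)^*Q(\xi)=L(\xi)^*.
\end{equation}
Zahm, Billaud-Friess and Nouy \cite{ZBN} extended the primal-dual correction \cite{PG} and the saddle point method of \cite{DPW14} to vector-valued variables of interest. Their error bounds have three factors: an approximation error for $u$, an approximation error for $Q$, and a stability constant, which is controlled through an additional test space. The benchmarks for the first two factors are the Kolmogorov widths of the sets of primal and dual solutions, whose rates are attained by greedy algorithms \cite{BCDDPW,DPW13}. From this point of view, estimating $s$ comes down to approximating two solution manifolds \cite{Dahmen}. The resulting bounds are poor when the problem is badly conditioned, or when the widths decay slowly, as for transport equations \cite{OR}.

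Linear systems theory gives a different answer when the only parameter is the frequency of a stable system. The error of balanced truncation is at most twice the sum of the neglected Hankel singular values \cite{Enns,Glover}. These numbers measure the interaction between primal and dual solutions, and they do not depend on a norm on the state space. Extensions to several parameters exist when certain Lyapunov inequalities have block diagonal solutions \cite{BDG}. For general parameter-dependent equations, one can still form the matrices which pair primal and dual snapshots, as in balanced POD \cite{WP} and in the Loewner framework \cite{MA}. Benner, Goyal and Pontes Duff \cite{BGP} build reduced models from the singular vectors of these matrices, and show that $s$ is reproduced when no nonzero singular value is discarded. To our knowledge, no uniform error bound in terms of the discarded singular values is known in this generality. One difficulty is that two-sided projections \cite{BBBG} may be singular at some parameter values. Even with one parameter, the poles of the surrogate are an obstacle for error-driven greedy algorithms \cite{Pradovera}.

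In this paper we prove such a bound. In a first part, we remove the stability constant. For any bounded operator for which the primal and dual solutions exist, and for any reduced spaces $V_r$ and $W_k$, a modification of the saddle point problem of \cite{ZBN} gives
\begin{equation}\label{eq:intro1}
\|s-\widetilde s\|_Z\le \|A\|\,\dist(u,V_r)\,\dist(Q,W_k).
\end{equation}
Since only an upper bound on $A$ is involved, the norms in \eqref{eq:intro1} can be chosen freely.

In a second part, we determine what the best norms give. We assume that the operators $A(\xi)$ span a space of dimension $m$, and that $A(\xi)$, $u(\xi)$ and $Q(\xi)$ are uniformly bounded. We compare the infimum $\omega_n$ of the uniform bound \eqref{eq:intro1}, over all Hilbert norms and all spaces of dimension at most $n$, with a sum $\tau_n$ of neglected Hankel singular values, defined in \eqref{eq:tau}. Our main result is
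\begin{equation}\label{eq:intro2}
\tau_{2n}\le\omega_n,\qquad \omega_{7n}\le 440\,m^3\,\tau_n .
\end{equation}
It requires no coercivity, no inf-sup condition and no regularity with respect to $\xi$. The constant does not depend on the dimension of the variable of interest, and the size of the reduced system does not depend on $m$. The norms and spaces behind \eqref{eq:intro2} are obtained by an existence argument. We also give an explicit greedy algorithm with a comparable error, which needs evaluations of the true error and a number of snapshots that grows with $m$.

The outline is as follows. Section \ref{sec:proj} presents the projection method and proves \eqref{eq:intro1}. In Section \ref{sec:param}, we define the Hankel singular values, prove \eqref{eq:intro2} and analyze the greedy algorithm. Section \ref{sec:appli} treats a transport problem for which $\tau_n$ decays faster than any power of $n$, although the widths decay slowly and $s$ is not twice differentiable.

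\section{A projection method without inf-sup condition}\label{sec:proj}

Let $V$, $W$ and $Z$ be real Hilbert spaces, and let $R_V:V\to V'$ and $R_W:W\to W'$ be the Riesz maps. We are given $A\in\mathcal L(V,W')$, $b\in W'$, $L\in\mathcal L(V,Z)$ and a number $\beta>0$ such that $\|A\|\le\beta$. We only assume that there exist $u\in V$ and $Q\in\mathcal L(Z',W)$ such that
\begin{equation}\label{eq:exist}
Au=b,\qquad A^*Q=L^*.
\end{equation}
The operator $A$ need not be injective or have closed range. The variable of interest $s=Lu=Q^*b$ does not depend on the choice of $u$ and $Q$. For subspaces $V_r\subset V$ and $W_k\subset W$ of finite dimensions $r$ and $k$, we set
\[
\dist(u,V_r)=\min_{v\in V_r}\|u-v\|_V,\qquad
\dist(Q,W_k)=\sup_{\|z\|_{Z'}\le1}\ \min_{y\in W_k}\|Qz-y\|_W .
\]

\subsection{The saddle point problem}

Let $P$ and $P'$ be the orthogonal projectors onto $V_r$ and $W_k$, and let
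\[
C_V=\beta^{-1}(I-P)R_V^{-1},\qquad C_W=\beta^{-1}(I-P')R_W^{-1}.
\]
We look for $(u_r,y_k)\in V_r\times W_k$ such that
\begin{subequations}\label{eq:saddle}
\begin{align}
\langle AC_VA^*y_k,y\rangle+\langle Au_r,y\rangle&=\langle b,y\rangle &&\forall y\in W_k,\label{eq:saddle1}\\
\langle Av,y_k\rangle-\langle Av,C_WAu_r\rangle&=-\langle Av,C_Wb\rangle &&\forall v\in V_r,\label{eq:saddle2}
\end{align}
\end{subequations}
and we define
\begin{equation}\label{eq:stilde}
\widetilde u=u_r+C_VA^*y_k,\qquad \widetilde s=L\widetilde u .
\end{equation}
This is a symmetric system of size $r+k$. It involves $A$ only through its restriction to $V_r$ and the restriction of $A^*$ to $W_k$. If the terms containing $C_W$ are dropped, one recovers the saddle point method of \cite{ZBN} with auxiliary space $W_k$. Systems with two semidefinite diagonal blocks of opposite signs were used by Burman \cite{Burman} to stabilize finite element methods for noncoercive and ill-posed problems, and the energy identity \eqref{eq:energy} below has a counterpart in that work.

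\begin{theorem}\label{th:cea}
Under assumption \eqref{eq:exist}, problem \eqref{eq:saddle} has a solution for all $V_r$ and $W_k$, and $\widetilde s$ does not depend on the solution chosen. The residual $b-A\widetilde u$ vanishes on $W_k$ and satisfies
\begin{equation}\label{eq:res}
\|b-A\widetilde u\|_{W'}\le\beta\dist(u,V_r).
\end{equation}
Furthermore,
\begin{equation}\label{eq:cea}
\|s-\widetilde s\|_Z\le\beta\,\dist(u,V_r)\,\dist(Q,W_k).
\end{equation}
\end{theorem}

\begin{proof}
We identify $V$ and $W$ with their duals. Dividing $A$, $b$ and $\beta$ by $\beta$ and multiplying $Q$ by $\beta$ changes neither the solutions of \eqref{eq:saddle} nor the claims, so we assume $\beta=1$. Given a solution $(u_r,y_k)$, let
\[
a=(I-P)A^*y_k,\quad c=(I-P')(b-Au_r),\quad x=(I-P)u,\quad D=(I-P')A(I-P).
\]
Equations \eqref{eq:saddle1} and \eqref{eq:saddle2} read
\begin{equation}\label{eq:two}
P'(b-Au_r-Aa)=0,\qquad PA^*(y_k+c)=0 .
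\end{equation}
The first one shows that the residual vanishes on $W_k$ and that $b-A\widetilde u=c-Da$. It also gives $(b-Au_r,y_k)=(Aa,y_k)=\|a\|^2$, while $(b-Au_r,c)=\|c\|^2$. Since $u-u_r-x\in V_r$, the second one gives $(b-Au_r,y_k+c)=(Ax,y_k+c)$. Therefore
\begin{equation}\label{eq:energy}
\|a\|^2+\|c\|^2=(a,x)+(c,Dx).
\end{equation}
Completing the squares and using $\|D\|\le1$, we obtain
\[
\|2a-x\|^2+\|2c-Dx\|^2=\|x\|^2+\|Dx\|^2\le2\|x\|^2 .
\]
Now $2(c-Da)=(2c-Dx)-D(2a-x)$, so that
\[
2\|c-Da\|\le\|2c-Dx\|+\|2a-x\|\le2\|x\| ,
\]
which is \eqref{eq:res}. For $z\in Z'$ and $y\in W_k$ we have $\langle s-\widetilde s,z\rangle=\langle b-A\widetilde u,Qz-y\rangle$, and \eqref{eq:cea} follows.

It remains to prove solvability. If $(u_r,y_k)$ solves the homogeneous system, then \eqref{eq:energy} with $u=0$ gives $a=c=0$, and \eqref{eq:two} gives $Au_r=0$ and $A^*y_k=0$. Since $b=Au$, the right-hand side of \eqref{eq:saddle} vanishes on such a pair. The system is symmetric, so it has a solution. Finally $Lu_r=Q^*Au_r=0$ for such a pair, so that $\widetilde s$ is unique.
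\end{proof}

The bound \eqref{eq:cea} is the one that the primal-dual formula would give if the orthogonal projections of $u$ and $Q$ were known. It does not contradict the necessity of the inf-sup condition for the convergence of Petrov-Galerkin methods \cite{ACE}, since nothing is claimed about $\|u-\widetilde u\|_V$.

\subsection{Comparison with other projections}

\begin{remark}[Optimality of the constant]
Let $V=W=\R^2$, $V_r=W_k=\spn(e_1)$, $b=L^*=e_2$ and $A=\operatorname{diag}(\beta,\pm\beta)$. The two operators coincide on $V_r$, and so do their adjoints on $W_k$. We have $s=\pm1/\beta$, and the right-hand side of \eqref{eq:cea} equals $1/\beta$. Hence no method using the same data satisfies \eqref{eq:cea} with a smaller constant.
\end{remark}

\begin{remark}[Primal-dual methods]
The usual primal-dual methods do not satisfy \eqref{eq:cea} with any universal constant. Take the same spaces, $u=Q=\epsilon e_2$, and
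\[
A=\begin{pmatrix}\epsilon&1\\1&0\end{pmatrix}\qquad\text{or}\qquad A=\begin{pmatrix}\epsilon&\epsilon\\ \epsilon&1\end{pmatrix}.
\]
In both cases $\|A\|\dist(u,V_r)\dist(Q,W_k)=O(\epsilon^2)$. For the first matrix, the Galerkin projection is $e_1$, the dual correction vanishes and the error is $\epsilon$. For the second one, the minimal residual approximations of $u$ and $Q$ both equal $\frac{1+\epsilon}2e_1$, and the error after correction is $\epsilon/4+O(\epsilon^2)$.
\end{remark}

\begin{remark}[Saddle point method with supremizers]
For an isomorphism $A$, the method of \cite{ZBN} with auxiliary space $T$ returns $\widetilde u=u_r+a$, where $a\in R_V^{-1}A^*T$ is orthogonal to $V_r$ and $b-A\widetilde u$ vanishes on $T$. It also satisfies \eqref{eq:cea} if $T\supset W_k+R_W^{-1}AV_r$. Indeed, with $x=(I-P)u$, we have $x-a\perp a$, and the residual is orthogonal to $AV_r$, so that its norm is at most $\|A(x-a)\|_{W'}\le\beta\|x\|_V$. However, with these supremizers the reduced matrix is of degree four in $A$, whereas that of \eqref{eq:saddle} is of degree two.
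\end{remark}

\section{Hankel singular value bounds for parameter-dependent equations}\label{sec:param}

We return to \eqref{eq:primal} and \eqref{eq:dual}, where $\Xi$ is an arbitrary set. Throughout this section we make two assumptions.
\begin{itemize}
\item[(H1)] For each $\xi$, equations \eqref{eq:primal} and \eqref{eq:dual} have solutions $u(\xi)\in V$ and $Q(\xi)\in\mathcal L(Z',W)$. The norms of $A(\xi)$, $u(\xi)$ and $Q(\xi)$ are bounded on $\Xi$.
\item[(H2)] The operators $A(\xi)$ span a space of finite dimension $m\ge1$.
\end{itemize}
Let $\cA$ be the closed convex hull of $\{\pm A(\xi):\xi\in\Xi\}$. We fix $A_1,\dots,A_m\in\cA$ spanning a parallelepiped of maximal volume. By Cramer's rule, every $A\in\cA$ can be written
\begin{equation}\label{eq:affine}
A=\sum_{j=1}^m\theta_jA_j\quad\text{with}\quad|\theta_j|\le1 .
\end{equation}
The sets of primal and dual snapshots are
\[
\cM=\{u(\xi):\xi\in\Xi\},\qquad \cN=\{Q(\xi)z:\xi\in\Xi,\ \|z\|_{Z'}\le1\}.
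\]

\subsection{Hankel singular values and main result}

For a matrix $H$ with singular values $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$, completed by zeros, we write $t_n(H)=\sum_{i>n}\sigma_i(H)$. This is the distance in nuclear norm from $H$ to the matrices of rank at most $n$, so that
\begin{equation}\label{eq:subadd}
t_{n+n'}(H+H')\le t_n(H)+t_{n'}(H').
\end{equation}
We call \emph{Hankel matrix} of the problem any matrix of the form
\begin{equation}\label{eq:hankel}
H=\big(\sqrt{\nu_i\mu_l}\,\langle Au_l,q_i\rangle\big)_{i,l},
\end{equation}
where $A\in\cA$, where $(u_l)$ and $(q_i)$ are finite families in $\cM$ and $\cN$, and where $(\mu_l)$ and $(\nu_i)$ are nonnegative weights with sum one. We define
\begin{equation}\label{eq:tau}
\tau_n=\sup\Big\{\sum_{i>n}\sigma_i(H):\ H\text{ is a Hankel matrix of the problem}\Big\}.
\end{equation}
This quantity is finite by (H1), and it does not involve the norms of $V$ and $W$. The terminology comes from dynamical systems, where matrices of the form \eqref{eq:hankel}, built with the mass matrix and with quadrature weights on the frequency axis, approximate the Hankel operator up to a scaling.

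We say that two inner product norms on $\spn\cM$ and $\spn\cN$, both denoted by $\|\cdot\|_*$, are \emph{admissible} if $\cM$ and $\cN$ are bounded for these norms and
\[
|\langle A(\xi)v,w\rangle|\le\|v\|_*\|w\|_*\qquad\forall\xi\in\Xi,\ v\in\spn\cM,\ w\in\spn\cN .
\]
The original norms are admissible after a scaling. Let $V_*$ and $W_*$ be the completions. Then $A(\xi)$, $b(\xi)=A(\xi)u(\xi)$ and $L(\xi)=Q(\xi)^*A(\xi)$ extend by continuity. The extended problem has the same solutions $u(\xi)$, $Q(\xi)$ and the same variable of interest. It may have no inf-sup constant, but Theorem \ref{th:cea} applies to it with $\beta=1$. With the Kolmogorov widths
\[
d_n(\cM)_*=\inf_{\substack{X\subset V_*\\ \dim X\le n}}\ \sup_{u\in\cM}\ \min_{v\in X}\|u-v\|_*
\]
and $d_n(\cN)_*$, the best bound that can be obtained in this way is
\[
\omega_n=\inf\big\{d_n(\cM)_*\,d_n(\cN)_*:\ \text{admissible norms}\big\}.
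\]
Since $\cM$ and $\cN$ are bounded, the widths do not change if the subspaces are required to lie in $\spn\cM$ and $\spn\cN$.

\begin{theorem}\label{th:main}
Under assumptions (H1) and (H2), we have for all $n\ge0$
\begin{equation}\label{eq:main}
\tau_{2n}\le\omega_n\qquad\text{and}\qquad\omega_{7n}\le440\,m^3\,\tau_n .
\end{equation}
In particular, for every $\tau>\tau_n$ there exist admissible norms and spaces $V_r\subset\spn\cM$, $W_k\subset\spn\cN$ with $r,k\le7n$, all independent of $\xi$, for which the approximation \eqref{eq:stilde} is defined for every $\xi$ and satisfies
\begin{equation}\label{eq:mainerr}
\sup_{\xi\in\Xi}\|s(\xi)-\widetilde s(\xi)\|_Z\le440\,m^3\,\tau .
\end{equation}
\end{theorem}

The matrix of the reduced system is a polynomial of degree two in the coefficients $\theta_j(\xi)$ of $A(\xi)$. If $b$ and $L$ also have affine decompositions, the system can be assembled and solved online at a cost independent of the dimensions of $V$ and $W$.

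The proof of the upper bound has to overcome two difficulties. First, singular values measure errors on average, with singular vectors that depend on the weights, whereas \eqref{eq:mainerr} is uniform. Second, the singular vectors depend on the operator, and collecting them for $A_1,\dots,A_m$ gives a dimension of order $mn$. Sections \ref{sec:unif} and \ref{sec:flanders} deal with these two points, and Section \ref{sec:proof} constructs the norms.

\subsection{From weighted to uniform approximation}\label{sec:unif}

A kernel is a function $K:Y\times X\to\R$, where $X$ and $Y$ are sets. For finitely supported probability measures $\mu$ on $X$ and $\nu$ on $Y$, we write $K^{\mu,\nu}=(\sqrt{\nu_y\mu_x}\,K(y,x))_{y,x}$. We write $\gamma(K)\le c$ if there are maps $\phi$ and $\psi$ with values in a Hilbert space such that
\[
K(y,x)=(\phi(x),\psi(y)),\qquad\|\phi(x)\|^2\le c,\quad\|\psi(y)\|^2\le c .
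\]
Such bounds add up when kernels are added, as one sees by taking direct sums. Moreover, $K^{\mu,\nu}$ is then a product of two Hilbert-Schmidt operators, so that
\begin{equation}\label{eq:gamma}
\gamma(K)\le c\quad\Longrightarrow\quad t_0(K^{\mu,\nu})\le c\quad\text{for all }\mu,\nu .
\end{equation}
The converse of \eqref{eq:gamma} is a classical duality formula for the factorization norm, see e.g.\ \cite{LSS}. The next lemma extends it to $t_n$, for which convex duality is not available. Its proof follows the idea of the equivalence theorem for optimal designs \cite{KW}.

\begin{lemma}\label{lem:unif}
Let $\tau>0$ and assume that $t_n(K^{\mu,\nu})\le\tau$ for all $\mu,\nu$. Then $K=F+G$, where $F$ has rank at most $2n$ and $\gamma(G)\le4\tau$.
\end{lemma}

\begin{proof}
Assume first that $X$ and $Y$ are finite. Let $\lambda=\tau/(n+1)$, $\epsilon=\lambda/\max(\#X,\#Y)$ and $f(\sigma)=\lambda\log(1+\sigma/\lambda)$. The function
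\[
(\mu,\nu)\mapsto\sum_if\big(\sigma_i(K^{\mu,\nu})\big)+\frac\epsilon2\sum_x\log\mu_x+\frac\epsilon2\sum_y\log\nu_y
\]
attains its maximum over pairs of probability measures at a point where all weights are positive. Let $H=K^{\mu,\nu}=\sum_i\sigma_iw_iv_i^T$ be the singular value decomposition at this point, the sum being over the nonzero singular values. The rank of $K^{\mu,\nu}$ is the same for all positive weights. Near the maximizer, the first sum is therefore equal to $\operatorname{tr}g(HH^T)$ for a smooth function $g$, which vanishes at $0$ and equals $f(\sqrt{\cdot})$ near the $\sigma_i^2$. Since $\mu_x\partial_{\mu_x}(HH^T)=He_xe_x^TH^T$, we get
\[
\mu_x\,\partial_{\mu_x}\operatorname{tr}g(HH^T)=\frac12\sum_ic_i\,v_i(x)^2,\qquad c_i=\sigma_if'(\sigma_i)=\frac{\lambda\sigma_i}{\lambda+\sigma_i}.
\]
The optimality condition for $\mu$ says that $\sum_ic_iv_i(x)^2+\epsilon$ is proportional to $\mu_x$. Summing over $x$ shows that the factor is $\sum_ic_i+\epsilon\,\#X$. As $c_i\le\min(\lambda,\sigma_i)$, this factor is at most $n\lambda+\tau+\lambda=2\tau$. The same argument applies to $\nu$, so that
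\begin{equation}\label{eq:lev}
\sum_ic_i\,v_i(x)^2\le2\tau\mu_x,\qquad\sum_ic_i\,w_i(y)^2\le2\tau\nu_y\qquad\forall x,y .
\end{equation}
For $i>2n$ we have $(n+1)\sigma_i\le t_n(H)\le\tau$, hence $\sigma_i\le\lambda$ and $\sigma_i\le2c_i$. Let
\[
\phi(x)=\big(\sqrt{\sigma_i/\mu_x}\;v_i(x)\big)_{i>2n},\qquad\psi(y)=\big(\sqrt{\sigma_i/\nu_y}\;w_i(y)\big)_{i>2n}.
\]
By \eqref{eq:lev}, these vectors have squared norms at most $4\tau$, and the kernel $K(y,x)-(\phi(x),\psi(y))$ has rank at most $2n$.

In the general case, let $S$ be the disjoint union of $X$ and $Y$, and consider the compact space $[-4\tau,4\tau]^{S\times S}$. For a finite set $S'\subset S$, consider the elements $\Gamma$ which are symmetric positive semidefinite on $S'\times S'$ and such that $K-\Gamma$ has rank at most $2n$ on $(Y\cap S')\times(X\cap S')$. They form a closed set, which is nonempty by the first part (take the Gram matrix of the vectors $\phi(x)$, $\psi(y)$ and extend it by zero). These sets decrease when $S'$ increases, so they have a common element $\Gamma$. Being positive semidefinite, $\Gamma$ is the Gram kernel of a family of vectors in a Hilbert space. We take for $G$ its restriction to $Y\times X$.
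\end{proof}

\subsection{Common reduced spaces for a convex set of matrices}\label{sec:flanders}

Flanders \cite{Flanders} showed that in a linear space of matrices of rank at most $p$, every element maps the kernel of an element of maximal rank into its range. We need a quantitative version of this fact, in which maximal rank is replaced by maximal volume.

\begin{lemma}\label{lem:flanders}
Let $\mathcal H$ be a compact convex set of complex matrices, stable under multiplication by scalars of modulus at most one. Let $h>0$ and assume that $\sigma_{p+1}(H)\le h$ for all $H\in\mathcal H$. Then there exist orthogonal projectors $\Pi$ and $\Pi'$ of rank at most $p$ such that
\begin{equation}\label{eq:flanders}
\sigma_l\big((I-\Pi')H(I-\Pi)\big)\le2e\Big(1+\frac pl\Big)h\qquad\forall H\in\mathcal H,\ l\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $p\ge1$ and that the matrices have more than $p$ rows and columns, since the claim is trivial otherwise. Let $H_0=\sum_i\sigma_iw_iv_i^*$ maximize $\prod_{i\le p}(\sigma_i(H)+h)$ over $\mathcal H$, and let $\Delta>0$ be the maximum. Let $\Pi$ and $\Pi'$ be the projectors onto $\spn(v_1,\dots,v_p)$ and $\spn(w_1,\dots,w_p)$, and let
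\[
B=\sum_{i\le p}(\sigma_i+h)\,w_iv_i^*,\qquad\text{so that}\qquad\|B-H_0\|\le h .
\]
Let $H\in\mathcal H$ and $E=(I-\Pi')H(I-\Pi)$, and assume that $\sigma_l(E)>0$. We complete $v_1,\dots,v_p$ by the $l$ leading right singular vectors of $E$, and $w_1,\dots,w_p$ by the corresponding left singular vectors. For $\zeta\in\mathbb C$, the compression of $B+\zeta H$ to these two orthonormal families has determinant
\[
D(\zeta)=\det\begin{pmatrix}\Sigma+\zeta H_{11}&\zeta H_{12}\\ \zeta H_{21}&\zeta\Lambda\end{pmatrix}
=\zeta^l\det\begin{pmatrix}\Sigma+\zeta H_{11}&\zeta H_{12}\\ H_{21}&\Lambda\end{pmatrix},
\]
where $\Sigma=\operatorname{diag}(\sigma_i+h)_{i\le p}$ and $\Lambda=\operatorname{diag}(\sigma_i(E))_{i\le l}$. The coefficient of $\zeta^l$ in $D$ is thus $\Delta\det\Lambda\ge\Delta\,\sigma_l(E)^l$.

On the other hand, $H_\zeta=(H_0+\zeta H)/(1+|\zeta|)$ belongs to $\mathcal H$, and
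\[
\sigma_i(B+\zeta H)\le\sigma_i(H_0+\zeta H)+h\le(1+|\zeta|)\big(\sigma_i(H_\zeta)+h\big).
\]
Multiplying these inequalities for $i\le p+l$ gives $|D(\zeta)|\le(1+|\zeta|)^{p+l}\Delta\,(2h)^l$. Cauchy's estimate on the circle $|\zeta|=l/p$ now yields
\[
\sigma_l(E)^l\le\Big(1+\frac lp\Big)^{p}\Big(1+\frac pl\Big)^{l}(2h)^l\le\Big(2e\Big(1+\frac pl\Big)h\Big)^l.\qedhere
\]
\end{proof}

\subsection{Construction of the norms and proof of Theorem \ref{th:main}}\label{sec:proof}

\begin{proof}[Proof of the lower bound]
Take admissible norms, and orthogonal projectors $P$ and $P'$ of rank at most $n$ in $V_*$ and $W_*$. Every $A\in\cA$ has norm at most one for these norms. Replacing $u_l$ by $(I-P)u_l$ and $q_i$ by $(I-P')q_i$ changes the matrix \eqref{eq:hankel} by a matrix of rank at most $2n$. The new matrix is the product of $A$ and of two Hilbert-Schmidt operators. Hence
\[
t_{2n}(H)\le\Big(\sum_l\mu_l\|(I-P)u_l\|_*^2\Big)^{1/2}\Big(\sum_i\nu_i\|(I-P')q_i\|_*^2\Big)^{1/2},
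\]
which gives $\tau_{2n}\le\omega_n$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\tau>\tau_n$. We denote Euclidean norms by $|\cdot|$.

\emph{Step 1: reduction to matrices.} Lemma \ref{lem:unif} applies to the kernels $K_j(q,u)=\langle A_ju,q\rangle$ on $\cN\times\cM$. It gives $K_j=F_j+G_j$, where $F_j$ is bounded and of rank at most $2n$, and $\gamma(G_j)\le4\tau$. The functions $F_j(q,\cdot)$, for $j\le m$ and $q\in\cN$, span a space of bounded functions on $\cM$ of dimension at most $2mn$.

We recall the theorem of Kiefer and Wolfowitz \cite{KW}: a compact set $S$ which spans $\R^p$ carries a finitely supported probability measure whose second moment matrix $C$ is invertible and satisfies $x^TC^{-1}x\le p$ on $S$. If $S$ is only bounded, the same holds with $p+1$ in place of $p$, by moving slightly the atoms of a measure on the closure. Hence our space of functions has a basis, written as a vector $x(u)$, which is orthonormal for a finitely supported probability measure $\mu$ on $\cM$ and is bounded as in \eqref{eq:xy} below. The functions $F_j(\cdot,u)$ give in the same way a vector $y(q)$ and a measure $\nu$ on $\cN$. We obtain real matrices $H_j$ such that, for all $u\in\cM$ and $q\in\cN$,
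\begin{equation}\label{eq:xy}
F_j(q,u)=y(q)^TH_j\,x(u),\qquad|x(u)|^2\le2mn+1,\qquad|y(q)|^2\le2mn+1 .
\end{equation}
By orthonormality, $H(\theta)=\sum_j\theta_jH_j$ has the same singular values as $(\sum_j\theta_jF_j)^{\mu,\nu}$. If $\theta$ is real and $\sum_j|\theta_j|\le1$, then $\sum_j\theta_jA_j\in\cA$, and \eqref{eq:subadd} and \eqref{eq:gamma} give $t_n(H(\theta))\le5\tau$. If $\theta$ is complex and $\sum_j|\theta_j|\le1$, separating real and imaginary parts gives $t_{2n}(H(\theta))\le10\tau$, and therefore
\[
\sigma_{3n+1}(H(\theta))\le h:=\frac{10\,\tau}{n+1}.
\]

\emph{Step 2: common spaces.} We apply Lemma \ref{lem:flanders} to this set of complex matrices, with $p=3n$. We replace the ranges of $\Pi$ and $\Pi'$ by the spans of the real and imaginary parts of their elements. This gives real projectors of rank at most $6n$, and it does not increase the left-hand side of \eqref{eq:flanders}. For $l=\lfloor n/m\rfloor+1$ we get
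\[
\sigma_l\big((I-\Pi')H_j(I-\Pi)\big)\le2e(1+3m)h\le8e\,mh .
\]
We then add to the range of $\Pi$ the $l-1$ leading right singular vectors of each of these $m$ matrices. Now $\Pi$ has rank at most $7n$, and $\|(I-\Pi')H_j(I-\Pi)\|\le8e\,mh$ for all $j$. By \eqref{eq:xy}, the kernel
\[
E_j(q,u)=y(q)^T(I-\Pi')H_j(I-\Pi)\,x(u)+G_j(q,u)
\]
satisfies $\gamma(E_j)\le8e\,mh\,(2mn+1)+4\tau\le(160e+4)m^2\tau\le439\,m^2\tau$. Let $\phi_j$ and $\psi_j$ be the corresponding maps, and let $\phi=(\phi_j)_{j\le m}$ and $\psi=(\psi_j)_{j\le m}$. Their values have squared norms at most $439\,m^3\tau$. For $A$ as in \eqref{eq:affine} we have
\begin{equation}\label{eq:decomp}
\langle Au,q\rangle=\sum_j\theta_j(\phi_j(u),\psi_j(q))+(\Pi'y(q))^TH(\theta)(I-\Pi)x(u)+y(q)^TH(\theta)\Pi x(u).
\end{equation}

\emph{Step 3: norms.} Let $T=1+\sum_j\|H_j\|$ and $\delta>0$. We define maps with values in two Hilbert direct sums by
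\[
\Phi(u)=\Big(\phi(u),\ \delta x(u),\ \frac T\delta\Pi x(u),\ \delta u\Big),\qquad
\Psi(q)=\Big(\psi(q),\ \frac T\delta\Pi'y(q),\ \delta y(q),\ \delta q\Big),
\]
where the last components belong to $V$ and $W$. Then \eqref{eq:decomp} reads $\langle Au,q\rangle=(D_A\Phi(u),\Psi(q))$, where $D_A$ is the block diagonal operator with blocks $\bigoplus_j\theta_jI$, $T^{-1}H(\theta)(I-\Pi)$, $T^{-1}H(\theta)$ and $0$. Its norm is at most one.

Let $\mathcal X=\spn\Phi(\cM)$, and let $J:\mathcal X\to\spn\cM$ be the linear map which returns the last component divided by $\delta$. It satisfies $J\Phi(u)=u$. We set
\[
\|v\|_*=\inf\{\|\chi\|:\ \chi\in\mathcal X,\ J\chi=v\}.
\]
We have $\|v\|_*\ge\delta\|v\|_V$ and $\|J\chi\|_*=\|\pi\chi\|$, where $\pi$ is the orthogonal projector onto $(\ker J)^\perp$. Thus $\|\cdot\|_*$ is an inner product norm, for which $\cM$ is bounded. We define $J'$ and a norm on $\spn\cN$ from $\Psi$ in the same way. By bilinearity, $\langle AJ\chi,J'\chi'\rangle=(D_A\chi,\chi')$, so that the two norms are admissible.

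The vectors whose third component belongs to the range of $\Pi$, and whose other components vanish, form a space of dimension at most $7n$. The squared distance from $\Phi(u)$ to this space is at most
\[
439\,m^3\tau+\delta^2\big(2mn+1+\|u\|_V^2\big),
\]
which is at most $440\,m^3\tau$ for all $u\in\cM$ if $\delta$ is small enough. The completion $V_*$ is isometric to the closure of $\pi\mathcal X$, with $u$ corresponding to $\pi\Phi(u)$. Applying $\pi$, and then the orthogonal projector onto this closure, increases neither distances nor dimensions. Hence $d_{7n}(\cM)_*^2\le440\,m^3\tau$. In the same way $d_{7n}(\cN)_*^2\le440\,m^3\tau$. Letting $\tau$ decrease to $\tau_n$ proves \eqref{eq:main}, and \eqref{eq:mainerr} follows from Theorem \ref{th:cea}.
\end{proof}

\begin{remark}
Taking $\Pi=I$ and $\Pi'=0$ in Step 2 gives $E_j=G_j$, and hence $\omega_{2mn}\le4m\,\tau_n$. We do not know the best power of $m$ in \eqref{eq:main}.
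\end{remark}

\subsection{Greedy construction of the reduced model}\label{sec:greedy}

We now give a construction which uses no norm on $V$ or $W$. Given snapshots $u_1,\dots,u_N\in\cM$ and $q_1,\dots,q_N\in\cN$, which are not orthonormalized, let
\[
\bA_N(\xi)=\big(\langle A(\xi)u_l,q_i\rangle\big)_{i,l\le N},\qquad\mathbf b_N(\xi)=\big(\langle b(\xi),q_i\rangle\big)_{i\le N}.
\]
For $\lambda>0$, we define the regularized Petrov-Galerkin approximation
\begin{equation}\label{eq:tikh}
\widetilde s_N(\xi)=\sum_{l=1}^N\widehat c_l\,L(\xi)u_l,\qquad
\widehat c=\arg\min_{c\in\R^N}\ |\mathbf b_N(\xi)-\bA_N(\xi)c|^2+\lambda^2|c|^2 ,
\end{equation}
with $\widetilde s_0=0$. It is defined for every $\xi$. Algorithm \ref{alg} selects the snapshots. It follows the simultaneous construction with partial dual enrichment of \cite{ZBN}, but the parameter and the dual direction are chosen from the error on the variable of interest. Any parameter which violates the tolerance may be selected.

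\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE Tolerance $\varepsilon>0$, regularization parameter $\lambda>0$
\STATE Set $N=0$
\WHILE{there exists $\xi\in\Xi$ with $\|s(\xi)-\widetilde s_N(\xi)\|_Z>\varepsilon$}
\STATE Choose such a $\xi$, and $z\in Z'$ of norm one with $\langle s(\xi)-\widetilde s_N(\xi),z\rangle>\varepsilon$
\STATE Set $u_{N+1}=u(\xi)$, $q_{N+1}=Q(\xi)z$, and $N\leftarrow N+1$
\ENDWHILE
\end{algorithmic}
\caption{Greedy construction of the regularized model \eqref{eq:tikh}}
\label{alg}
\end{algorithm}

As in \cite{DPW13}, the analysis compares the product of the successive errors with a determinant.

\begin{proposition}\label{prop:det}
If Algorithm \ref{alg} performs at least $N\ge1$ iterations, then there are Hankel matrices $H_1,\dots,H_m$ of the problem such that
\begin{equation}\label{eq:det}
N\log\frac\varepsilon\lambda<2\sum_{j=1}^m\sum_{i\ge1}\log\Big(1+\frac{\sqrt m\,N\sigma_i(H_j)}\lambda\Big).
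\end{equation}
\end{proposition}

\begin{proof}
Let $M_j=(\langle A_ju_l,q_i\rangle)_{i,l\le N}$, so that $H_j=M_j/N$ is a Hankel matrix with uniform weights. Let
\[
G=\lambda^2I+m\sum_jM_j^TM_j,\qquad G'=\lambda^2I+m\sum_jM_jM_j^T .
\]
By \eqref{eq:affine} and the Cauchy-Schwarz inequality, we have for all $\xi\in\Xi$ and $x\in\R^N$
\begin{equation}\label{eq:GG}
x^TGx\ge\lambda^2|x|^2+|\bA_N(\xi)x|^2,\qquad x^TG'x\ge\lambda^2|x|^2+|\bA_N(\xi)^Tx|^2 .
\end{equation}
Let $\rho_i$ be the minimum of $x^TGx$ over the vectors $x=(-c,1,0,\dots,0)$ with $c\in\R^{i-1}$, and define $\rho_i'$ from $G'$ in the same way. These numbers are the pivots of Gaussian elimination, so that $\prod_i\rho_i=\det G$ and $\prod_i\rho_i'=\det G'$.

Let $(\xi,z)$ be the pair selected at iteration $i$. Since $A(\xi)u_i=b(\xi)$ and $A(\xi)^*q_i=L(\xi)^*z$, the leading $i\times i$ block of $\bA_N(\xi)$ is
\[
\begin{pmatrix}M&f\\ g^T&a\end{pmatrix},\qquad M=\bA_{i-1}(\xi),\quad f=\mathbf b_{i-1}(\xi),\quad g_l=\langle L(\xi)u_l,z\rangle,\quad a=\langle s(\xi),z\rangle .
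\]
The selection rule reads $a-g^T\widehat c>\varepsilon$, where $\widehat c$ minimizes $|f-Mc|^2+\lambda^2|c|^2$. Let $c$ and $c'$ attain $\rho_i$ and $\rho_i'$. By \eqref{eq:GG} and the Pythagorean theorem for this least-squares problem,
\begin{align*}
\rho_i&\ge(a-g^Tc)^2+|f-Mc|^2+\lambda^2|c|^2\ge(a-g^Tc)^2+|M(c-\widehat c)|^2+\lambda^2|c-\widehat c|^2,\\
\lambda^{-2}\rho_i'&\ge1+|c'|^2+\lambda^{-2}|g-M^Tc'|^2 .
\end{align*}
The Cauchy-Schwarz inequality then gives
\[
\varepsilon<a-g^T\widehat c=(a-g^Tc)+c'^TM(c-\widehat c)+(g-M^Tc')^T(c-\widehat c)\le\lambda^{-1}\sqrt{\rho_i\rho_i'} .
\]
We multiply these inequalities for $i\le N$, and we use $\det(I+B+B')\le\det(I+B)\det(I+B')$, which holds for positive semidefinite $B$ and $B'$. We obtain
\[
\Big(\frac\varepsilon\lambda\Big)^N<\sqrt{\det(\lambda^{-2}G)\det(\lambda^{-2}G')}\le\prod_j\prod_i\Big(1+\frac{m\,\sigma_i(M_j)^2}{\lambda^2}\Big).
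\]
Since $1+t^2\le(1+t)^2$ for $t\ge0$, this implies \eqref{eq:det}.
\end{proof}

\begin{theorem}\label{th:greedy}
Assume (H1) and (H2). Let $n,\ell\ge1$ be integers, and let $\tau>0$ satisfy $\tau_n\le\tau\le\tau_0$. If
\[
\lambda=2m^{3/2}\tau\qquad\text{and}\qquad\varepsilon\ge11\,m^{3/2}\,\tau\,(\tau_0/\tau)^{1/\ell},
\]
then Algorithm \ref{alg} stops with $N<2mn\ell$, and $\sup_{\xi\in\Xi}\|s(\xi)-\widetilde s_N(\xi)\|_Z\le\varepsilon$. In particular, one can take $\varepsilon=22\,m^{3/2}\tau$ as soon as $\ell\ge\log_2(\tau_0/\tau)$.
\end{theorem}

\begin{proof}
Suppose that $N=2mn\ell$ iterations are performed. Since $\log(1+t)\le t$, the terms with $i>n$ contribute at most $2m^{3/2}N\tau_n/\lambda\le N$ to the right-hand side of \eqref{eq:det}. By concavity, the terms with $i\le n$ contribute at most
\[
2mn\log\Big(1+\frac{\sqrt m\,N\tau_0}{n\lambda}\Big)=\frac N\ell\log\Big(1+\ell\,\frac{\tau_0}\tau\Big).
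\]
Hence $\varepsilon<e\lambda\,(1+\ell)^{1/\ell}(\tau_0/\tau)^{1/\ell}\le4e\,m^{3/2}\tau\,(\tau_0/\tau)^{1/\ell}$. As $4e<11$, this is a contradiction.
\end{proof}

The logarithmic factor $\ell$ disappears for the usual rates of decay.

\begin{corollary}\label{cor:rates}
Assume (H1) and (H2), and let $a,c,C_0>0$.
\begin{itemize}
\item[(a)] If $\tau_n\le C_0(n+1)^{-a}$ for all $n\ge0$, then Algorithm \ref{alg} with $\lambda=\varepsilon/e$ stops with $N\le C\,m\,(m^{3/2}C_0/\varepsilon)^{1/a}$, where $C$ only depends on $a$.
\item[(b)] If $\tau_n\le C_0\exp(-cn^a)$ for all $n\ge0$, then Algorithm \ref{alg} with $\lambda=\varepsilon^2$ stops with $N=O(|\log\varepsilon|^{1/a})$ as $\varepsilon\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), every Hankel matrix satisfies $\sigma_i(H)\le2\tau_{\lfloor i/2\rfloor}/i\le2^{a+1}C_0\,i^{-a-1}$. Comparison with an integral gives $\sum_{i\ge1}\log(1+t\,i^{-a-1})\le C't^{1/(a+1)}$ for all $t>0$. Then \eqref{eq:det} yields $N\le C''m(\sqrt m\,NC_0/\varepsilon)^{1/(a+1)}$, where $C'$ and $C''$ only depend on $a$. This is the claim.

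In case (b), we may assume $\tau_0>0$, since $s=0$ otherwise. For small $\varepsilon$, Theorem \ref{th:greedy} applies with $\tau=\varepsilon^2/(2m^{3/2})$, $\ell=3$ and $n=O(|\log\varepsilon|^{1/a})$.
\end{proof}

\begin{remark}[Random search]
The stopping test of Algorithm \ref{alg} involves the true error on all of $\Xi$, which in practice is a training set. It can be replaced by a random test, following a standard argument of learning theory \cite{Angluin}. Assume that the data are measurable for a probability measure on $\Xi$. At each iteration, draw $t$ new independent parameters, and stop if none of them violates the tolerance. Under the hypotheses of Theorem \ref{th:greedy}, at most $N_*=2mn\ell$ models are tested. The construction then needs at most $tN_*$ primal solves and fewer than $N_*$ dual solves, each with one right-hand side, whatever the dimension of $Z$. For $0<p<1$, with probability at least $1-N_*(1-p)^t$, the final error exceeds $\varepsilon$ on a set of parameters of measure at most $p$.
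\end{remark}

\section{Application to a transport problem}\label{sec:appli}

We show that $\tau_n$ can be much smaller than the product of the widths in the natural norms. We consider $\partial_tu+\xi\cdot\nabla u=0$ on $\Omega=(0,1)\times\R^d$, with velocity $\xi\in\Xi=[-\frac12,\frac12]^d$. The initial condition $u_0$ is the indicator function of $(-1,0)^d$. The variable of interest is the integral of the final state against
\[
g(x)=(1-|x_1-1|)_+\,\exp(-x_2^2-\dots-x_d^2).
\]
We take $V=L^2(\Omega)\times L^2(\R^d)$, $W=H^1(\Omega)$, $Z=\R$ and
\begin{gather*}
\langle A(\xi)(v,v_1),w\rangle=-\int_\Omega v\,(\partial_tw+\xi\cdot\nabla w)+\int_{\R^d}v_1\,w(1,\cdot),\\
\langle b,w\rangle=\int_{\R^d}u_0\,w(0,\cdot),\qquad L(v,v_1)=\int_{\R^d}g\,v_1 .
\end{gather*}
The primal and dual solutions are $u(\xi)=(u_0(x-t\xi),u_0(x-\xi))$ and $Q(\xi)=g(x+(1-t)\xi)$, so that (H1) and (H2) hold with $m=d+1$. The variable of interest is
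\begin{equation}\label{eq:s}
s(\xi)=\int_{\R^d}u_0(x)\,g(x+\xi)\,dx=\frac12(\xi_1)_+^2\prod_{j=2}^d\int_{-1}^0e^{-(x+\xi_j)^2}dx .
\end{equation}
It is not twice differentiable across $\xi_1=0$.

\begin{proposition}\label{prop:transport}
For this problem there are constants $c,C>0$, depending only on $d$, such that for all $n\ge1$
\[
d_n(\cM)_V\ge c\,n^{-1/2},\qquad d_n(\cN)_W\ge c\,n^{-1/2},\qquad\tau_n\le C\exp\big(-c\,n^{1/(d+1)}\big).
\]
Consequently, Algorithm \ref{alg} with $\lambda=\varepsilon^2$ reaches the uniform precision $\varepsilon$ with $O(|\log\varepsilon|^{d+1})$ snapshots.
\end{proposition}

\begin{proof}
The lower bounds follow from the argument of \cite{OR}. Let $\xi^i=(\frac i{4n},0,\dots,0)$ for $0\le i\le2n$. The $2n$ differences $u(\xi^i)-u(\xi^{i-1})$ have disjoint supports and norms of order $n^{-1/2}$. The same holds in $L^2(\Omega)$ for the differences of $\partial_{x_1}Q(\xi^i)$. Among $2n$ orthonormal vectors, one is at distance at least $2^{-1/2}$ from any given space of dimension $n$. This gives the first two inequalities.

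For $\xi,\eta,\zeta\in\Xi$, writing $A(\zeta)=A(\xi)+(A(\zeta)-A(\xi))$, we find
\begin{equation}\label{eq:kernel}
\langle A(\zeta)u(\xi),Q(\eta)\rangle=s(\eta)+\sum_{j=1}^d(\xi_j-\zeta_j)\,k_j(\eta,\xi),\qquad k_j(\eta,\xi)=\int_0^1\partial_js\big(t\xi+(1-t)\eta\big)\,dt .
\end{equation}
By \eqref{eq:s}, $\partial_js(\xi)=(\xi_1)_+S_j(\xi)$ with $S_j$ an entire function. We expand $k_j$ in kernels of rank one, separately for each choice of the signs of $\xi_1$ and $\eta_1$.

If $\xi_1\le0$ and $\eta_1\le0$, then $k_j=0$. If $\xi_1>0$ and $\eta_1>0$, then $k_j$ is the restriction of an entire function. Its Taylor series in $\xi$ is a sum of kernels of rank one, indexed by $\alpha\in\mathbb N^d$ and bounded by $C3^{-|\alpha|}$.

If $\xi_1>0\ge\eta_1$, let $\rho=\xi_1/(\xi_1-\eta_1)$. The change of variable $t=1-\rho w$ gives
\[
k_j(\eta,\xi)=\xi_1\,\rho\int_0^1(1-w)\,S_j\big(\xi+\rho w(\eta-\xi)\big)\,dw .
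\]
For complex $\xi_1$ with positive real part, we have $|\rho|\le1$. Let $l\ge1$ and $c_l=\frac342^{-l}$. On the polydisc defined by $|\xi_1-c_l|<c_l$ and $|\xi_i|<\frac32$ for $i\ge2$, the above expression is holomorphic in $\xi$ and bounded by $C2^{-l}$, uniformly in $\eta$. The slab $\{\xi\in\Xi:2^{-l-1}<\xi_1\le2^{-l}\}$ lies in the closed concentric polydisc whose radii are three times smaller. By Cauchy's estimates, the Taylor series on this slab is a sum of kernels of rank one bounded by $C2^{-l}3^{-|\alpha|}$. The case $\eta_1>0\ge\xi_1$ is the same, because $k_j$ is symmetric.

A kernel of rank one bounded by $a$ satisfies $\gamma\le a$. Keeping the terms with $l+|\alpha|<p$, where $l=0$ for the terms with $\xi_1,\eta_1>0$, we write $k_j$ as the sum of a kernel of rank at most $Cp^{d+1}$ and of a remainder with
\[
\gamma\le C\sum_{i\ge p}(i+1)^d\,2^{-i}.
\]
The same holds for $\xi_jk_j$. By \eqref{eq:kernel}, the kernel of any $A\in\cA$ is a combination of $s(\eta)$, the $k_j$ and the $\xi_jk_j$, with coefficients bounded by one. The bound on $\tau_n$ follows from \eqref{eq:subadd} and \eqref{eq:gamma}, and the last claim from Corollary \ref{cor:rates}(b).
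\end{proof}

This example relies on the structure of \eqref{eq:s}, and we do not claim that $\tau_n$ decays fast for every transport problem. We refer to \cite{RW} for performance bounds concerning variables of interest of general parametric transport equations.

\section{Conclusion}

For linear variables of interest, the product of the primal and dual best approximation errors can be attained with the continuity constant alone, for arbitrary reduced spaces. For affine operators with bounded primal and dual solutions, the best bound of this type over all Hilbert norms is equivalent to a sum of neglected Hankel singular values, up to a universal factor in the dimension and a polynomial factor in the number of affine terms. This provides a counterpart of the balanced truncation bound for parameter-dependent equations. It also shows that slowly decaying widths in the natural norms do not prevent a projection method from converging fast.

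The lower bound in Theorem \ref{th:main} concerns products of widths, and it does not exclude that a surrogate of another kind does better on a given problem. Moreover, all our bounds are a priori. It remains to find error estimates which follow $\tau_n$ and can be evaluated without solving the full problem, so that they could replace the true error in Algorithm \ref{alg}.

\end{document}
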